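# Relative persistence and the minimax error ratio in classification of high dimensional binary data

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Ghosh (2007) showed that the plug-in rule for independent binary variables can be persistent, meaning that its error minus the Bayes error tends to zero, even with far more variables than observations. In their theorem both errors tend to zero, which leaves their ratio open. We study this ratio in their setting: two equally likely classes, $n$ observations from each, $d\sim cn^{\nu}$ independent Bernoulli variables, and all probabilities between $n^{-\beta}$ and $1-n^{-\beta}$, where $0<\beta<1$. A rule whose error ratio tends to one uniformly exists if and only if $\nu+\beta<1$. When $\nu+\beta>1$, the smallest worst-case ratio attainable by any rule is $\exp\{(1/8+o(1))\,d/n^{1-\beta}\}$. The plug-in rule has the larger constant $1/(3\sqrt3)$ and Laplace smoothing has $3/16$, whereas adding $1/2$ to each count attains $1/8$. If the Bayes error is at least $n^{-\rho\beta d}$ for a fixed $0<\rho\le 1/2$, the optimal constant is $\rho/4$, and $3/4$ is the only added count that is optimal for every $\rho$. If at most $d_0\sim c_0n^{\nu_0}$ variables are informative and $\nu_0+\beta>1$, a rule that selects variables from the data attains the same optimal constants with $d_0$ in place of $d$.

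*Keywords:* Persistence; Triangular array; Naive Bayes; Competitive minimax; Additive smoothing; Variable selection

## 1. Introduction

When the number of variables grows with the sample size, there is no fixed Bayes rule to which an estimated rule could converge, and one compares errors instead. Following Greenshtein and Ritov (2004), Park and Ghosh (2007) call a rule persistent if its error $L_{n,d}$ and the Bayes error $L_d^*$ satisfy $L_{n,d}-L_d^*\to0$. They consider $d\sim cn^\nu$ independent Bernoulli variables whose probabilities stay at least $n^{-\beta}$ away from 0 and 1, with $0<\beta<1$. Their Theorem 3.1 gives persistence of the plug-in rule when a signal to noise ratio diverges and the variance of the Bayes discriminant is not too small. It places no further restriction on $\nu$ or $\beta$. The proof shows that both errors tend to zero, so it does not separate a rule that errs about as often as the Bayes rule from one that errs a million times as often. We ask how far the conclusion can be strengthened.

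The ratio of the two errors is an established criterion. Feder and Merhav (2002) proposed minimizing its worst-case value in composite testing. Shao et al. (2011) gave conditions under which it tends to one for normal data. For independent discrete variables, the closest results concern the first order of the exponent. Berend and Kontorovich (2015) treat the symmetric binary case. They determine $\log L_d^*$ up to constant factors and bound the plug-in error with an additive term for estimation. Gao et al. (2016) identify the exponent as a Chernoff information, and show that a plug-in rule attains it when the summed errors of the estimated log probabilities are of smaller order. The recent analysis of smoothing by Anh et al. (2026) bounds the difference of the errors. To our knowledge, the minimax ratio has not been determined before.

We address two questions.

1. When can persistence be strengthened to $L_{n,d}/L_d^*\to1$? Uniformly over the arrays above, this is possible exactly when $\nu+\beta<1$. We also find the boundary when a lower bound on the Bayes error is given.
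2. When $\nu+\beta>1$, how large must the ratio be? We prove that its logarithm is at least $(1/8+o(1))d/n^{1-\beta}$ in the worst case, for every rule. We also compute the exact constant of each rule that adds a fixed number to the counts. Some of these rules attain the bound, and the plug-in rule does not.

On the worst arrays $\log(1/L_d^*)$ is of order $d\log n$, so the second question is invisible at first order. Our tools are the exponential tilting of Chernoff (1952) and Bahadur and Rao (1960), and the van Trees inequality. The step that produces the constants is Lemma 3.5. It limits the number of rare outcomes in an observation near the decision boundary in terms of the asymmetry between the classes.

Section 2 gives the model and notation. Section 3 contains the boundary, the lower bound and the exact constants. Section 4 treats sparse arrays. The longer proofs of lemmas are in the Appendices.

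## 2. Model and notation

The class $j\in\{1,2\}$ has prior probability $1/2$. Given the class, the coordinates of $X\in\{0,1\}^d$ are independent, with $P_{ji}(1)=p_{ji}$ and $P_{ji}(0)=1-p_{ji}$. Write $P_j=\prod_iP_{ji}$ and $\theta=(p_{ji})$; the parameters may change with $n$. We observe $n$ independent training vectors from each class. The following condition of Park and Ghosh is assumed throughout.

**Condition A.** (1) $d/n^\nu\to c$, where $\nu>0$ and $0<c<\infty$. (2) $n^{-\beta}\le p_{ji}\le1-n^{-\beta}$ for all $j,i$, where $0<\beta<1$.

Their inequalities in (2) are strict. By continuity, this does not change the worst-case ratio of a rule over all arrays. Put
$$\tau=n^{-\beta},\qquad \lambda=n\tau=n^{1-\beta},\qquad \ell=\log(1/\tau).$$
The Bayes discriminant is $\delta(x)=\sum_i\delta_i(x_i)$, where $\delta_i=\log(P_{1i}/P_{2i})$, and
$$L_d^*=\tfrac12\sum_x\min\{P_1(x),P_2(x)\}.$$
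A rule $g$ is any possibly randomized function of the training data and $X$. Its error $L_{n,d}(g)$ is averaged over the training data, as in Park and Ghosh.

Let $N_{ji}(x)$ count the training vectors of class $j$ whose $i$th coordinate is $x$. Take a sequence $a_n\ge1/n$ with $a_n\to a\in[0,\infty)$. The *add-$a$ rule* $g_a$ chooses class 1 when
$$\hat\delta(X)=\sum_{i=1}^d\hat\delta_i(X_i)>0,\qquad \hat\delta_i(x)=\log\frac{N_{1i}(x)+a_n}{N_{2i}(x)+a_n},$$
and class 2 when $\hat\delta(X)<0$. Ties may be broken in any way. The plug-in rule of Park and Ghosh has $a_n=1/n$, so $a=0$. Jeffreys' prior gives $a=1/2$ and Laplace's gives $a=1$. In every case $|\hat\delta_i|\le3\log n$.

**Definition 2.1** (*Relative persistence*). For $1\le K\le\infty$, let
$$R_n(g,K)=\sup\{L_{n,d}(g)/L_d^*:\ \theta\text{ satisfies Condition A and }L_d^*\ge e^{-K}\}.$$
A sequence of rules is relatively persistent at level $K_n$ if $R_n(g,K_n)\to1$.

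The value $K=\infty$ imposes no restriction. Inequalities are asserted for large $n$. The letter $C$ denotes constants that do not depend on $n$ or $\theta$.

## 3. Relative persistence and its failure

The Bayes rule errs on observations that are unlikely under their own class. Such an observation may contain many outcomes of probability about $\tau$, and the estimated logarithm of such a probability has variance about $1/\lambda$. The first lemma measures the effect. Define
$$U_{ji}(x)=\frac{N_{ji}(x)+a_n}{nP_{ji}(x)},\qquad \psi(t)=at+\frac{t(t-1)}2,$$
so that $\hat\delta_i-\delta_i=\log U_{1i}-\log U_{2i}$.

**Lemma 3.1.** *Let $N\sim\mathrm{Binomial}(n,p)$ and $U=(N+a_n)/(np)$. Uniformly in $\tau\le p\le1$ and $|t|\le1$,*
$$EU^t\le1+\frac{C}{np},\qquad EU^t=1+\frac1\lambda\Big\{\psi(t)\frac\tau p+o(1)\Big\}.$$

**Proof.** See Appendix A.

For $0\le s\le1$, define
$$Z_i(s)=\sum_xP_{1i}(x)^{1-s}P_{2i}(x)^s,\qquad \Lambda(s)=\sum_i\log Z_i(s),\qquad Q_i=\frac{P_{1i}^{1-s}P_{2i}^s}{Z_i(s)}.$$
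With $Q=\prod_iQ_i$,
$$P_1=Qe^{\Lambda(s)+s\delta},\qquad P_2=Qe^{\Lambda(s)-(1-s)\delta},\qquad \Lambda'(s)=-E_Q\delta.\tag{1}$$
Since $\Lambda(0)=\Lambda(1)=0$, there is an $s^*\in(0,1)$ with $\Lambda'(s^*)=0$.

**Lemma 3.2.** *Let $P_1,P_2$ be products of at most $d$ positive distributions on finite sets, with $|\delta_i|\le\ell$. Their Bayes error $L^*$ satisfies*
$$n^{-C}e^{\Lambda(s^*)}\le L^*\le e^{\Lambda(s)}\qquad(0\le s\le1).$$

**Proof.** See Appendix A.

All our lower bounds for arbitrary rules use the following observation. If $\theta$ is drawn from a prior supported on the arrays allowed in Definition 2.1, then
$$R_n(g,K)\ge EL_{n,d}(g)\big/EL_d^*.\tag{2}$$

### 3.1. The boundary of relative persistence

**Theorem 3.1.** *Under Condition A, a rule that is relatively persistent at level $K_n\in[1,\infty]$ exists if and only if*

1. *$\nu+\beta<1$, or*
2. *$\nu<1$ and $K_n=o(n^{1-\beta}\log n)$.*

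*In either case every add-$a$ rule, including the plug-in rule, is relatively persistent.*

The two directions rest on the next two lemmas.

**Lemma 3.3.** *For every array, $L_{n,d}(g_a)/L_d^*\le1+2H+\sqrt{2H}$, where $H\ge0$ satisfies, for all $u\ge1$,*
$$\log(1+H)\le C\min\Big\{\frac d\lambda,\ \frac{\log(1/L_d^*)}{u\lambda}+\frac{de^u}{un}\Big\}.$$

**Proof.** See Appendix B.

**Lemma 3.4.** *Fix $\gamma>0$, and let $p_0=2\tau$ or $p_0=1/2$. Put $h=(np_0)^{-1/2}$ and $k=2\lfloor\gamma np_0/2\rfloor$, and suppose $k\le d$. Let $\mathcal F_n$ consist of the arrays with*
$$1-p_{1i}=p_0(1+h\epsilon_{1i}),\qquad p_{2i}=p_0(1+h\epsilon_{2i}),\qquad \epsilon_{ji}=\pm1\qquad(i\le k),$$
*and $p_{1i}=p_{2i}=1/2$ for $i>k$. Then $\liminf_n\inf_g\max_{\mathcal F_n}L_{n,d}(g)/L_d^*>1$.*

**Proof.** See Appendix C. For $p_0=1/2$ this is a standard hypercube bound.

**Proof of Theorem 3.1.** In case 1, $d/\lambda\to0$. In case 2, take $u=\frac12(1-\nu)\log n$. Either way, Lemma 3.3 gives $H\to0$ uniformly.

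Suppose neither case holds. If $\nu\ge1$, use Lemma 3.4 with $p_0=1/2$. For small $\gamma$ we have $k\le d$. The affinity $A=\sum\sqrt{P_1P_2}$ satisfies $A^2\ge(1-h^2)^k\to e^{-\gamma}$. Hence $L_d^*\ge\frac12(1-\sqrt{1-A^2})\ge e^{-1}$ on $\mathcal F_n$, if $\gamma$ is small.

If $\nu<1$, then $\nu+\beta\ge1$, and $K_n\ge\varepsilon\lambda\ell$ along a subsequence for some $\varepsilon>0$. Use Lemma 3.4 with $p_0=2\tau$. Again $k\le2\gamma\lambda\le d$ for small $\gamma$. A single pattern with $k/2$ ones among the first $k$ coordinates gives $L_d^*\ge\frac12(\tau/2)^{k/2}$. Along the subsequence, this is at least $e^{-K_n}$ if $\gamma<\varepsilon$. □

**Remark.** Taking $u=1$ in Lemma 3.3 shows that $\log L_{n,d}(g_a)/\log L_d^*\to1$ whenever $\log(1/L_d^*)/\max(1,d/n)\to\infty$. On such arrays all add-$a$ rules are equivalent at first order.

### 3.2. A lower bound for all rules

In the rest of this section we assume
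$$\nu+\beta>1,\qquad \min\Big\{\frac{K_n}{d\ell},\frac12\Big\}\to\rho>0.\tag{3}$$
The unrestricted problem has $\rho=1/2$. Note that (3) implies $\log n=o(d/\lambda)$, so polynomial factors in $n$ are negligible.

**Theorem 3.2.** *Under Condition A and (3),*
$$\inf_g\log R_n(g,K_n)\ge\Big(\frac\rho4+o(1)\Big)\frac d\lambda.$$

**Proof.** Fix $0<\rho'<\rho$ and $\varepsilon>0$, and put $k=\lfloor2\rho'd\rfloor$. For $i>k$, set $p_{1i}=p_{2i}=1/2$. For $i\le k$, set $p_{1i}=1-u_i$ and $p_{2i}=v_i$. Here all $u_i,v_i$ are independent copies of a variable $u$ on $[\tau,(1+\varepsilon)\tau]$ with density proportional to $\sin^2\{\pi(u-\tau)/(\varepsilon\tau)\}$. A pattern with $\lfloor k/2\rfloor$ ones shows that $L_d^*\ge2^{-k-1}\tau^{\lceil k/2\rceil}\ge e^{-K_n}$, so (2) applies. By Lemma 3.2,
$$EL_d^*\le Ee^{\Lambda(1/2)}=\big(2E\sqrt u\,E\sqrt{1-u}\big)^k.$$

Let $N\mid u\sim\mathrm{Binomial}(n,u)$ and $\bar u=E(u\mid N)$. Under the prior, the minimum of $EL_{n,d}(g)$ is the Bayes error between two product laws for the triples $(X_i,N_{1i}(0),N_{2i}(1))$, $i\le k$. The counts have the same law in both classes. Given the counts, $X_i$ has success probability $1-\bar u_i$ in class 1 and $\bar v_i$ in class 2. Flipping $X_i$ and exchanging the two counts interchanges the two laws, so we may take $s^*=1/2$. Lemma 3.2 gives
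$$EL_{n,d}(g)\ge n^{-C}\big(2E\sqrt{\bar u}\,E\sqrt{1-\bar u}\big)^k.$$
By Jensen's inequality, $E\sqrt{1-\bar u}\ge E\sqrt{1-u}$. Therefore
$$R_n(g,K_n)\ge n^{-C}\big(E\sqrt{\bar u}\big/E\sqrt u\big)^k.\tag{4}$$

The van Trees inequality (Gill and Levit, 1995) states that $E(u-\bar u)^2\ge1/\{EI(u)+J\}$ for a smooth prior vanishing at its endpoints. Here $I(u)=n/\{u(1-u)\}$ is the Fisher information of $N$, and $J=4\pi^2/(\varepsilon\tau)^2=o(n/\tau)$ is that of the prior. Thus $E(u-\bar u)^2\ge(1-o(1))\tau/n$. Expanding the square root about $\bar u$ yields
$$E\sqrt{\bar u}-E\sqrt u\ge\frac{E(u-\bar u)^2}{8\{(1+\varepsilon)\tau\}^{3/2}}.$$
Since $E\sqrt u\le\{(1+\varepsilon)\tau\}^{1/2}$, we obtain
$$\frac{E\sqrt{\bar u}}{E\sqrt u}\ge1+\frac{1-o(1)}{8(1+\varepsilon)^2\lambda}.$$
Substitute this in (4), and let $\varepsilon\downarrow0$ and $\rho'\uparrow\rho$. □

### 3.3. The exact ratio of the add-$a$ rules

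Define
$$\kappa(a,\rho)=\max\Big\{\frac\rho4,\ \frac{\rho(4a-1)}8,\ \max_{0\le s\le\rho}s(1-s)\Big(1-a-\frac s2\Big)\Big\}.$$

**Theorem 3.3.** *Under Condition A and (3),*
$$\log R_n(g_a,K_n)=\{\kappa(a,\rho)+o(1)\}\frac d\lambda.$$

For the upper bound, take $Q$ at $s=s^*$ and put
$$w_j=\frac1d\sum_{i=1}^d\sum_xQ_i(x)\frac{\tau}{P_{ji}(x)}.$$
Roughly, $w_j$ is the fraction of coordinates of a borderline observation that have probability near $\tau$ in class $j$.

**Lemma 3.5.** *If $s=s^*\le1/2$ and $L_d^*\ge e^{-K}$, then*
$$\max(w_1,w_2)\le\min\Big\{s,\frac K{d\ell}\Big\}+\tau+\frac{2\log2}\ell,\qquad w_1\le4\tau^{1-2s}.$$

**Proof.** An outcome with $P_{1i}(x)\ge1/2$ shows that $Z_i(s)\ge\tau^s/2$. Hence $-\Lambda(s)\le d(s\ell+\log2)$. Lemma 3.2 also gives $-\Lambda(s)\le K$. By (1) and $E_Q\delta=0$,
$$E_Q\log\frac1{P_j}=-\Lambda(s)+E_Q\log\frac1Q\le-\Lambda(s)+d\log2\qquad(j=1,2).$$
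Convexity of the exponential gives $\tau/p\le\tau+\ell^{-1}\log(1/p)$ for $\tau\le p\le1$. Averaging this inequality proves the first claim. For the second,
$$\sum_xQ_i(x)\frac\tau{P_{1i}(x)}=\frac\tau{Z_i(s)}\sum_x\Big(\frac{P_{2i}(x)}{P_{1i}(x)}\Big)^s\le4\tau^{1-2s}.\qquad\square$$

The next lemma supplies arrays on which these limits are reached.

**Lemma 3.6.** *Suppose $\nu+\beta>1$. Fix $0<s_0<1/2$ and $0<\eta\le1$, and put $b=s_0/(1-s_0)$. Let $p_{1i}=1-\tau^b$ and $p_{2i}=\tau$ for $i\le\lfloor\eta d\rfloor$, and let the other probabilities be $1/2$. Then $\log(1/L_d^*)=(\eta s_0+o(1))d\ell$, and*
$$\log\frac{L_{n,d}(g_a)}{L_d^*}\ge\big[\eta s_0\max\{\psi(s_0),\psi(s_0-1)\}+o(1)\big]\frac d\lambda.$$

**Proof.** See Appendix D.

**Proof of Theorem 3.3.** On $[0,1/2]$, the function $\psi(s)=s(a-\frac12+\frac s2)$ is increasing where it is positive. The function $\psi(s-1)=(1-s)(1-a-\frac s2)$ is decreasing where it is positive. Consequently
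$$\kappa(a,\rho)=\max\Big[\frac\rho4,\ \max_{0\le s\le1/2}\min(s,\rho)\max\{\psi(s),\psi(s-1)\}\Big].\tag{5}$$
Theorem 3.2 gives the lower bound $\rho/4$. The other terms of (5) are lower bounds by Lemma 3.6, on letting $\eta\uparrow\min(1,\rho/s_0)$ and using continuity in $s_0$.

For the upper bound, take any allowed array and let $s=s^*$. We count ties as errors, so by exchanging the classes we may assume $s\le1/2$. Markov's inequality, independence and Lemma 3.1 give
$$\begin{aligned}P(\hat\delta(X)\le0\mid j=1)&\le E(e^{-s\hat\delta(X)}\mid j=1)\\&=\prod_i\Big[Z_i(s)\sum_xQ_i(x)\,E\{U_{1i}(x)^{-s}\}\,E\{U_{2i}(x)^s\}\Big]\\&\le\exp\Big[\Lambda(s)+\frac d\lambda\{\psi(-s)w_1+\psi(s)w_2+o(1)\}\Big].\end{aligned}\tag{6}$$
Using $e^{(1-s)\hat\delta}$ in the same way,
$$P(\hat\delta(X)\ge0\mid j=2)\le\exp\Big[\Lambda(s)+\frac d\lambda\{\psi(1-s)w_1+\psi(s-1)w_2+o(1)\}\Big].\tag{7}$$
By Lemma 3.2, $\Lambda(s)\le\log L_d^*+C\log n$. It remains to bound the expressions in braces.

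Take any sequence of arrays, and pass to a subsequence on which $s\to s_0$, $w_1\to\omega_1$ and $w_2\to\omega_2$. Lemma 3.5 gives $0\le\omega_j\le\min(s_0,\rho)$.

If $s_0<1/2$, it also gives $\omega_1=0$. Both limits are then at most $\min(s_0,\rho)\max\{\psi(s_0),\psi(s_0-1),0\}$.

If $s_0=1/2$, both limits are at most $\rho\{\psi(\frac12)_++\psi(-\frac12)_+\}$. Since $\psi(\frac12)+\psi(-\frac12)=\frac14$, this equals $\rho\max\{\frac14,\psi(\frac12),\psi(-\frac12)\}$.

In both cases the limits are at most the right side of (5). □

**Corollary 3.1.** *Under Condition A and (3),*
$$\inf_g\log R_n(g,K_n)=\Big(\frac\rho4+o(1)\Big)\frac d{n^{1-\beta}}.$$
*For $\rho=1/2$, the add-$a$ rule attains this value if and only if $a_0\le a\le3/4$, where*
$$a_0=\max_{0<s\le1/2}\Big\{1-\frac s2-\frac1{8s(1-s)}\Big\}\approx0.28.$$
*It attains the value for every $\rho\in(0,1/2]$ if and only if $a=3/4$.*

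**Proof.** We have $\kappa(3/4,\rho)=\rho/4$, which matches Theorem 3.2. If $a>3/4$, the second term of $\kappa$ exceeds $\rho/4$. If $a<3/4$, the third term exceeds $\rho/4$ for small $\rho$. For $\rho=1/2$, the third term is at most $1/8$ exactly when $a\ge a_0$. □

Some values of the constant are as follows.

| Rule | $a$ | $\kappa(a,1/2)$ | $\lim_{\rho\downarrow0}\kappa(a,\rho)/\rho$ |
|---|---|---|---|
| Plug-in | $0$ | $1/(3\sqrt3)\approx0.192$ | $1$ |
| Jeffreys | $1/2$ | $1/8$ | $1/2$ |
| Add-$3/4$ | $3/4$ | $1/8$ | $1/4$ |
| Laplace | $1$ | $3/16$ | $3/8$ |

Nearly balanced arrays require $\psi(-\frac12)\ge0$, that is, $a\le3/4$. Very unbalanced arrays require $\psi(-1)\le\frac14$, that is, $a\ge3/4$. The number $3/4$ also occurs, for a different problem, in the estimator of Braess and Sauer (2004) for Kullback–Leibler loss.

**Example 1.** Let $d=n$, $\beta=1/2$ and $b=\sqrt3-1$. Put $p_{1i}=1-n^{-b/2}$ and $p_{2i}=n^{-1/2}$ for all $i$. In class 1, $E\delta(X)\asymp n\log n$ and $\operatorname{var}\delta(X)\asymp n^{1-b/2}\log^2n$, and class 2 is similar. The variance and the signal to noise ratio both diverge, so the array is of the kind covered by Theorem 3.1 of Park and Ghosh. The plug-in rule is persistent. Yet Lemma 3.6, with $s_0=1-1/\sqrt3$, and Theorem 3.3 give
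$$\frac{L_{n,d}}{L_d^*}=\exp\Big\{\Big(\frac1{3\sqrt3}+o(1)\Big)\sqrt n\Big\}.$$

## 4. Sparsity and variable selection

Park and Ghosh restore persistence by restricting the plug-in rule to a suitable given subset of variables. For the ratio, such a subset can at best replace $d$ by the number of informative variables. We show that this much can be achieved without knowing the subset.

Let $D=\{i:p_{1i}\ne p_{2i}\}$. Define $R_n^0(g,K)$ as in Definition 2.1, with the added restriction $|D|\le d_0$. Put
$$h_i^2=\sum_x\Big\{\sqrt{P_{1i}(x)}-\sqrt{P_{2i}(x)}\Big\}^2,$$
and define $\hat h_i$ by replacing $P_{ji}$ with $N_{ji}/n$. Let $y=n^{-1/2}\log n$. The rule $\tilde g_a$ is the add-$a$ rule based only on the variables with $\hat h_i>3y$. It does not use $D$, $d_0$ or $\beta$.

**Theorem 4.1.** *Assume Condition A. Suppose $d_0\le d$, $d_0/n^{\nu_0}\to c_0\in(0,\infty)$, $\nu_0+\beta>1$ and $\min\{K_n/(d_0\ell),1/2\}\to\rho>0$. Then every rule, even one that is given $D$, satisfies*
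$$\log R_n^0(g,K_n)\ge\{\rho/4+o(1)\}\,d_0/\lambda,$$
*while*
$$\log R_n^0(\tilde g_a,K_n)\le\{\kappa(a,\rho)+o(1)\}\,d_0/\lambda.$$
*In particular, $\tilde g_{3/4}$ attains the lower bound.*

**Proof.** The lower bound is Theorem 3.2 applied to $d_0$ variables. The set $D$ is fixed under the prior used there.

For the upper bound, let $G_i$ be the event that $|\sqrt{N_{ji}(x)/n}-\sqrt{P_{ji}(x)}|\le y$ for all $j$ and $x$. The binomial Chernoff bound, with Kullback–Leibler divergence bounded below by squared Hellinger distance, gives $P(G_i^c)\le8e^{-\log^2n}$. On $G_i$ we have $|\hat h_i-h_i|<3y$.

The bound in the first line of (6) still factorizes over the variables. The event $G_i^c$ contributes at most $8n^3e^{-\log^2n}$ to factor $i$, and $Z_i(s)\ge\tau/2$. The total effect of these events on the logarithm of the bound is therefore $o(1)$. On $G_i$ there are three cases.

If $h_i=0$, the variable is omitted and $Z_i(s)=1$.

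If $h_i>6y$, the variable is retained, and its factor is bounded as in (6).

Suppose $0<h_i\le6y$. Since $y^2=o(\tau)$, each of the probability vectors $P_{2i}$ and $(N_{ji}+a_n)/(n+2a_n)$ has the form $P_{1i}(1+e)$ with
$$\sum_xP_{1i}(x)e(x)=0,\qquad |e(x)|\le Cy\big/\sqrt{P_{1i}(x)}=o(1).$$
For any two such functions $e,e'$, Taylor expansion gives
$$\sum_xP_{1i}(x)\Big\{\frac{1+e(x)}{1+e'(x)}\Big\}^s=1+O(y^2).$$
Thus $Z_i(s)=1+O(y^2)$. Given the counts, the factor is also $1+O(y^2)$, whether or not the variable is retained. These variables change the exponent by $O(d_0y^2)=o(d_0/\lambda)$.

The same argument applies in class 2. Hence (6) and (7) hold with $d_0$ in place of $d$, and with the sums defining $w_j$ restricted to $\{i:h_i>6y\}$. Lemma 3.5, applied to $d_0$ variables containing $D$, bounds these restricted sums. The proof now ends as for Theorem 3.3. □

We have not found the exact constants when $\nu+\beta=1$ or when $K_n=o(d\log n)$. In those cases Theorem 3.1 still decides whether the ratio can tend to one.

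## Appendix A. Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** Put $\mu=np\ge\lambda$ and $V=U-1$. Then $EV=a_n/\mu$ and $EV^2=(1-p)/\mu+a_n^2/\mu^2$. The fourth binomial moment gives $E|V|^3=O(\mu^{-3/2})$. On $\{N\ge\mu/2\}$,
$$|U^t-1-tV-t(t-1)V^2/2|\le C|V|^3.$$
The complement has probability at most $e^{-\lambda/8}$. On it $n^{-2}\le U\le1$, so the left side is $O(n^2)$. Therefore
$$EU^t=1+\frac{a_nt+t(t-1)(1-p)/2}\mu+O(\mu^{-3/2}).$$
Both claims follow, since $1/\mu=\tau/(\lambda p)$ and $p/\mu=\tau/\lambda$. □

The next lemma is needed for Lemmas 3.2 and 3.6.

**Lemma A.1.** *Let $S$ be a sum of $m$ independent centered variables bounded in absolute value by $B$, with variance $\sigma^2$. If $\sigma\ge20B$, then $P(0<S\le20B)\ge m^{-1/2}$. In all cases, $P(|S|\le40B)\ge\frac12m^{-1/2}$.*

**Proof.** The Berry–Esseen inequality for independent summands holds with a constant below one (Shevtsova, 2010). It gives $\sup_z|P(S\le z)-\Phi(z/\sigma)|\le B/\sigma$. If $\sigma\ge20B$, then
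$$P(0<S\le20B)\ge\{20\Phi'(1)-2\}B/\sigma\ge B/\sigma\ge m^{-1/2}.$$
Otherwise Chebyshev's inequality gives $P(|S|\le40B)\ge3/4$. □

**Proof of Lemma 3.2.** The upper bound follows from $\min(P_1,P_2)\le P_1^{1-s}P_2^s$. At $s=s^*$, (1) gives $L^*\ge\frac12e^{\Lambda(s^*)}E_Qe^{-|\delta|}$ and $E_Q\delta=0$. Lemma A.1 with $B=2\ell$ yields $E_Qe^{-|\delta|}\ge\frac12d^{-1/2}e^{-80\ell}$. □

## Appendix B. Proof of Lemma 3.3

Let $\xi=\hat\delta-\delta$, and let $\mu=\min(P_1,P_2)/(2L_d^*)$, which is a probability distribution. If $g_a$ disagrees with the Bayes rule at a point $x$ with $\delta(x)\ne0$, then $|\delta(x)|\le|\xi(x)|$. Also $|P_1-P_2|=\min(P_1,P_2)(e^{|\delta|}-1)$. Hence
$$\frac{L_{n,d}(g_a)}{L_d^*}-1\le\sum_x\mu(x)E(e^{|\xi(x)|}-1).$$
For real $z$,
$$e^{|z|}-1\le2(\cosh z-1)+\sqrt{2(\cosh z-1)}.$$
Jensen's inequality now gives the stated bound with $H=\sum_x\mu(x)E\{\cosh\xi(x)-1\}$.

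Put $T_j(x)=\sum_i1/\{nP_{ji}(x_i)\}\le d/\lambda$. By Lemma 3.1,
$$1+H\le E_\mu e^{C(T_1+T_2)}\le e^{2Cd/\lambda}.$$
For $r=u\lambda\ge2C$, the Cauchy–Schwarz and Jensen inequalities also give
$$1+H\le\max_j\big(E_\mu e^{rT_j}\big)^{2C/r}.$$
We have $\mu\le P_j/L_d^*$, and $p(e^{r/(np)}-1)$ is decreasing in $p$. Therefore
$$E_\mu e^{rT_j}\le\frac1{L_d^*}\prod_i\sum_xP_{ji}(x)e^{r/\{nP_{ji}(x)\}}\le\frac{(1+2\tau e^u)^d}{L_d^*}.$$
Take logarithms and use $\tau/\lambda=1/n$. □

## Appendix C. Proof of Lemma 3.4

Give the $\epsilon_{ji}$ independent uniform signs. The coordinates $i>k$ carry no information and may be dropped. Let $P_j^0$ be the law on $\{0,1\}^k$ obtained by setting $h=0$. Then
$$P_j(x)=P_j^0(x)A_j(x),\qquad A_j(x)=\prod_{i\le k}\{1+t_{ji}(x)\epsilon_{ji}\}.$$
Here $t_{ji}(x)=h$ if $(j,x_i)$ is $(1,0)$ or $(2,1)$, and $t_{ji}(x)=-hp_0/(1-p_0)$ otherwise. The posterior mean $\bar A_j(x)$ is the same product with $m_{ji}=E(\epsilon_{ji}\mid\text{training data})$ in place of $\epsilon_{ji}$. The $m_{ji}$ are independent, identically distributed, centered and bounded by one.

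Let $f_\pm$ be the probability mass functions of $\mathrm{Binomial}(n,p_0(1\pm h))$. By the Cauchy–Schwarz inequality and $\sqrt{1-z}\ge1-z$,
$$1-Em_{ji}^2=\sum\frac{2f_+f_-}{f_++f_-}\ge\Big(\sum\sqrt{f_+f_-}\Big)^2\ge(1-2p_0h^2)^{2n}\to e^{-4}.$$
Every subsequence thus has a further subsequence on which $Em_{ji}^2\to\omega\le1-e^{-4}$. We work along it.

Let $\mathcal T=\{x:P_1^0(x)=P_2^0(x)\}$. If $p_0=1/2$, this is the whole cube; put $\sigma^2=\gamma$. If $p_0=2\tau$, it consists of the patterns with $k/2$ ones; put $\sigma^2=\gamma/2$. Uniformly on $\mathcal T$, $\sum_it_{ji}(x)^2\to\sigma^2$, and $\max_i|t_{ji}(x)|\to0$. Expanding the logarithms and applying Lindeberg's theorem, along any sequence of points of $\mathcal T$,
$$\log A_j\Rightarrow N(-\sigma^2/2,\sigma^2),\qquad \log\bar A_j\Rightarrow N(-\omega\sigma^2/2,\omega\sigma^2).$$
The variables for $j=1,2$ are independent, and $A_j,\bar A_j$ have bounded second moments. Hence, uniformly on $\mathcal T$,
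$$E\min(A_1,A_2)\to2\Phi(-\sigma/\sqrt2),\qquad E\min(\bar A_1,\bar A_2)\to2\Phi(-\sigma\sqrt{\omega/2}).$$

For every rule,
$$2EL_{n,d}(g)\ge\sum_{x\in\mathcal T}P_1^0(x)E\min(\bar A_1,\bar A_2),$$
while
$$2EL_d^*\le\sum_{x\in\mathcal T}P_1^0(x)E\min(A_1,A_2)+\sum_{x\notin\mathcal T}\min\{P_1^0(x),P_2^0(x)\}.$$
The last sum is empty if $p_0=1/2$. If $p_0=2\tau$, the middle binomial coefficient is the largest, so that sum is at most
$$2P_1^0(\mathcal T)\sum_{r\ge1}\{p_0/(1-p_0)\}^r=o(P_1^0(\mathcal T)).$$
As in (2), the lower limit of the maximal ratio is at least
$$\Phi\big(-\sigma\sqrt{(1-e^{-4})/2}\big)\big/\Phi(-\sigma/\sqrt2)>1.\qquad\square$$

## Appendix D. Proof of Lemma 3.6

Put $k=\lfloor\eta d\rfloor$. The first $k$ coordinates are identically distributed. Write $Z(t)=Z_1(t)$, and let $q_t$ be $Q_1(1)$ at $s=t$. We have $\delta_1(1)=\ell+o(1)$ and $\delta_1(0)=-b\ell+o(1)$. With $\Delta=\delta_1(1)-\delta_1(0)$,
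$$\log\frac{q_t}{1-q_t}=\log\frac{1-\tau^b}{\tau^b}-t\Delta,\qquad (\log Z)''(t)=q_t(1-q_t)\Delta^2.$$
The equation $\Lambda'(s^*)=0$ gives $q_{s^*}=-\delta_1(0)/\Delta\to b/(1+b)=s_0$. It follows that $s^*=s_0+O(1/\ell)$ and $\log Z(s^*)=-s_0\ell+O(1)$. Lemma 3.2 now proves the claim about $L_d^*$.

Define
$$F_1(t)=\log E(e^{-t\hat\delta_1(X_1)}\mid j=1),\qquad F_2(t)=\log E(e^{(1-t)\hat\delta_1(X_1)}\mid j=2).$$
On the interval $I=[s^*-\ell^{-2},s^*+\ell^{-2}]$, we have $q_t\to s_0$ uniformly. Of the four ratios $\tau/P_{j1}(x)$, only $\tau/P_{21}(1)=1$ does not tend to zero. Lemma 3.1 therefore gives, uniformly on $I$,
$$F_1(t)=\log Z(t)+\frac{s_0\psi(s_0)+o(1)}\lambda,\qquad F_2(t)=\log Z(t)+\frac{s_0\psi(s_0-1)+o(1)}\lambda.\tag{8}$$
At the endpoints of $I$, $\log Z$ exceeds its minimum $\log Z(s^*)$ by an amount of order $\ell^{-2}$, which is much larger than $1/\lambda$. Hence $F_j$ has a stationary point $t_j$ in the interior of $I$.

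For $j=1$, put $Y_i=-\hat\delta_i(X_i)$ and $t'=t_1$. For $j=2$, put $Y_i=\hat\delta_i(X_i)$ and $t'=1-t_2$. In class $j$, tilt the joint law of $X_i$ and the counts of variable $i$ by the density $\exp\{t'Y_i-F_j(t_j)\}$. Under the tilted law, $Y_i$ is centered and bounded by $B=3\log n$.

We check that the tilted variance is large enough for Lemma A.1. For $x=0,1$, consider the event
$$\{X_i=x,\ |\log U_{1i}(x)|+|\log U_{2i}(x)|\le1\}.$$
Before tilting, $U_{1i}(x)$ and $U_{2i}(x)$ tend to one in probability. The tilted probabilities of the two events are therefore at least $e^{-1}(1-s_0)-o(1)$ and $e^{-1}s_0-o(1)$, respectively. Values of $Y_i$ on the two events differ by at least $\Delta-2$. So the tilted variance of $S=\sum_{i\le k}Y_i$ is at least a constant times $k\ell^2$, which exceeds $400B^2$.

Undoing the tilt and applying Lemma A.1 gives
$$P(S>0\mid j)\ge e^{kF_j(t_j)}e^{-20B}k^{-1/2}.$$
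The contribution of the remaining coordinates to $\hat\delta(X)$ is independent of $S$. It is symmetric about zero, as one sees by exchanging their two training samples. Thus
$$L_{n,d}(g_a)\ge n^{-C}e^{kF_j(t_j)}\qquad(j=1,2).$$
Combine this with (8), $Z(t_j)\ge Z(s^*)$ and $L_d^*\le Z(s^*)^k$. □
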